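# CERTIFYING STOPPING REGRET BY THE SIGNS OF BELLMAN RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The certified response interval of Anonymous (2027) bounds the regret of a greedy stopping rule by an expected paired martingale score, and bounds that score by the absolute Bellman residuals with coefficient one. Its proof compares each candidate stopping time with the greedy time and cancels their shared prefix. We give a simpler proof that never compares two times. On each path, the dual minimum can fall below the initial predicted value only through positive residuals, and the greedy rule's adjusted cost can exceed that value only through negative residuals. Both therefore lie in one interval whose length is the total absolute residual. This proves the full theorem from one summed inequality and optional sampling. The same inequality gives the one-sided refinement and an interval for the optimal gain.

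## 1 INTRODUCTION

A coalition that holds a certified refutation of a self-play policy must decide when to use it. Anonymous (2027), henceforth the *source paper*, formulates this choice as optimal stopping. Its main result, Theorem 4.1, evaluates the rule that is greedy for an arbitrary continuation predictor. The rule's regret is at most the mean of a nonnegative paired score, and that mean is at most the expected sum of absolute Bellman residuals.

The point to be explained is the coefficient. The score is the difference of a primal and a dual term, and estimating each by absolute residuals gives coefficient two. The source paper obtains coefficient one by analyzing the terms jointly. It writes the score as a maximum over candidate times, cancels the residuals shared with the greedy time, and treats earlier and later candidates separately.

The key observation here is that this joint analysis is unnecessary. The primal term needs only an upper bound, which uses the negative residuals. The dual term needs only a lower bound, which uses the positive residuals. The coefficient then comes from $x^+ + x^- = |x|$.

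Our contributions are:

- We prove every assertion of the theorem under its original hypotheses, without slack processes, a maximum formula for the score, or a case distinction on the order of two times.
- We recover the source paper's one-sided refinement from the same inequality, and bound the greedy and optimal gains separately.

## 2 Related work

**Certified responses.** The theorem and the paired score are due to Anonymous (2027). Appendix A.3 of that paper contains the only earlier proof of the full statement that we know. It also contains a second prefix comparison, with an optimal rule, which bounds the regret but not the paired score. We retain two standard steps from that appendix, telescoping and optional sampling, and prove both below. Our sharpness instance is a shifted one-step case of a chain used for another purpose in its Appendix A.5.

**Martingale duality.** The dual bound for stopping is due to Rogers (2002) and Haugh & Kogan (2004), and Andersen & Broadie (2004) evaluate it by nested simulation. Pathwise exactness for the optimal Doob martingale is classical; see Schoenmakers et al. (2013). Huh (2026) uses a compensated, pathwise nonnegative primal–dual gap in portfolio control.

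**Residual bounds.** Bracketing a value by one-sided Bellman errors is an old idea in discounted dynamic programming (MacQueen, 1966; Porteus, 1971). Belomestny & Milstein (2006) bound option prices by summing positive parts of one-step defects. Gyurkó et al. (2011, Lemma 3.3) express the difference between a dual bound and the approximate value that generates it through accumulated Bellman errors. We claim none of these ideas. Our contribution is to show that a pathwise bracket of this kind already yields the whole certified response interval.

## 3 Setting

Fix a finite horizon $H$, a filtration $(\mathcal F_t)_{t=0}^H$, and a bounded $\mathcal F_H$-measurable payoff $U$. The caps $B_t\in\mathbb R\cup\{+\infty\}$ are adapted, their finite values are uniformly bounded, and $B_H=U$. The random set $\mathcal T=\{t:B_t<\infty\}$ consists of the eligible times together with $H$. In the game application, expectations are taken under ordinary self-play and $B_t$ is the cap certified by a refutation. No other property of the game is needed.

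**Rules and gains.** A stopping time $\sigma$ is *admissible* if $\sigma\in\mathcal T$. Its cost is $B_\sigma$, written $C_\sigma$ in the source paper. Its gain and the optimal gain are

$$F(\sigma)=\mathbb E[U-B_\sigma],\qquad F^*=\sup_{\sigma\text{ admissible}}F(\sigma).$$

**Predictors.** A bounded adapted predictor $q=(q_t)_{t<H}$ defines the values $v_t=\min\{B_t,q_t\}$ for $t<H$, and $v_H=U$. Its greedy rule $\tau_q$ stops at the first $t<H$ with $B_t\le q_t$, and otherwise at $H$. This rule is admissible because $q$ is finite. The residuals, martingale and paired score are

$$\delta_t=q_t-\mathbb E[v_{t+1}\mid\mathcal F_t],\qquad M_t=\sum_{s<t}\big(v_{s+1}-\mathbb E[v_{s+1}\mid\mathcal F_s]\big),$$

$$Z_q=(B_{\tau_q}-M_{\tau_q})-\min_{t\in\mathcal T}(B_t-M_t).$$

The exact predictor $q^*$ is defined backward by

$$v_H^*=U,\qquad q_t^*=\mathbb E[v_{t+1}^*\mid\mathcal F_t],\qquad v_t^*=\min\{B_t,q_t^*\}.\tag{1}$$

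We fix one version of each conditional expectation throughout, and write $x^\pm=\max\{\pm x,0\}$.

## 4 The certified response interval

**Theorem 4.1** (Certified response interval; Anonymous, 2027)**.** *Every bounded adapted predictor $q$ satisfies $Z_q\ge0$ on every path, and*

$$0\le F^*-F(\tau_q)\le\mathcal D(q):=\mathbb E Z_q\le\mathbb E\sum_{t<H}|\delta_t|.\tag{2}$$

*No smaller constant can replace the coefficient $1$ of the last term. Moreover, $Z_{q^*}=0$ on every path.*

**Why the signs suffice.** Appendix A.1 gives the complete proof. It rests on the pathwise bracket

$$v_0-\sum_{s<H}\delta_s^+\;\le\;\min_{t\in\mathcal T}(B_t-M_t)\;\le\;B_{\tau_q}-M_{\tau_q}\;\le\;v_0+\sum_{s<H}\delta_s^-.\tag{3}$$

The inner terms differ by $Z_q$ and the outer terms differ by $\sum_{s<H}|\delta_s|$. The left inequality does not involve the greedy rule, and the right inequality does not involve any competing time. It is therefore irrelevant whether the minimum occurs before or after $\tau_q$. Table 1 lists the steps that this removes.

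| Step | Source paper, Appendix A.3 | This proof |
|---|---|---|
| Telescoping | Identity tracking $q_s-v_s$ and $B_t-v_t$ | One inequality, tight at $\tau_q$ |
| Rewriting the score | Maximum of differences of stopped sums | Not needed |
| Order of times | Cases $t<\tau_q$ and $t>\tau_q$ | Not needed |
| Coefficient one | Shared-prefix cancellation, then one-sided bounds | $x^++x^-=\lvert x\rvert$ |
| Regret at most $\mathcal D(q)$ | Optional sampling | Optional sampling |
| Sharpness | Limit of a family | One equality case |

Table 1: Steps in the two proofs of Theorem 4.1.

**Example: residuals of both signs.** Take deterministic play with $H=2$, caps $B_0=B_1=-1$, and $U=-2$. The predictor $(q_0,q_1)=(-2,-1)$ waits once and then stops. Here $M=0$, $v_0=-2$ and $(\delta_0,\delta_1)=(-1,1)$, so (3) reads $-3\le-2\le-1\le-1$. The first residual enters only the right endpoint, and the second enters only the left.

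**Refinements.** Part (i) of the next result is the sharper envelope from the source paper's appendix. Part (ii) locates the gains themselves, in addition to their difference.

**Corollary 4.2** (One-sided bounds)**.** *For every bounded adapted predictor $q$:*

*(i) On every path,*

$$Z_q\le\sum_{s<\tau_q}\delta_s^-+\sum_{\tau_q\le s<H}\delta_s^+.$$

*(ii) With the predicted gain $G=\mathbb E[U-v_0]$,*

$$G-\mathbb E\sum_{s<H}\delta_s^-\;\le\;F(\tau_q)\;\le\;F^*\;\le\;F(\tau_q)+\mathcal D(q)\;\le\;G+\mathbb E\sum_{s<H}\delta_s^+.$$

Appendix A.2 proves both parts. The derivations of (3) and of part (i) are purely algebraic. They remain valid when the conditional means in $M$ and $\delta$ are replaced by the same arbitrary real numbers, such as averages over simulated successors.

## 5 Conclusion

The coefficient-one certificate does not require prefix cancellation. Positive residuals control the dual minimum, negative residuals control the greedy cost, and no residual is charged to both. The resulting bracket gives nonnegativity of the paired score, its residual bound and its vanishing at the exact predictor. Optional sampling converts it into the regret guarantee.

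### Statement of Use of AI

An AI system produced the argument and the text. No claim depends on computation or experiment.

### Reproducibility statement

Section 3 states all assumptions. The proofs in Appendix A use only elementary properties of conditional expectation and invoke none of the cited results.

# A Proofs

## A.1 The bracket and the response interval

*Proof of Theorem 4.1.* Write $\tau=\tau_q$.

**The bracket.** We have $v_s\le q_s$, with equality for $s<\tau$. Hence

$$M_{s+1}-M_s=v_{s+1}-q_s+\delta_s\le v_{s+1}-v_s+\delta_s,$$

again with equality for $s<\tau$. Sum over $s<t$ and use $v_t\le B_t$, which is an equality at $t=\tau$. This gives

$$B_t-M_t\ge v_0-\sum_{s<t}\delta_s\quad\text{for all }t\in\mathcal T,\qquad\text{with equality at }t=\tau.\tag{4}$$

Every partial sum of the residuals lies between $-\sum_{s<H}\delta_s^-$ and $\sum_{s<H}\delta_s^+$. Since $\tau\in\mathcal T$, (4) therefore yields (3). Comparing the inner and outer differences in (3) gives

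$$0\le Z_q\le\sum_{s<H}|\delta_s|\quad\text{on every path}.$$

Taking expectations proves the last inequality in (2). For $q=q^*$, every residual vanishes by (1), so $Z_{q^*}=0$.

**The regret.** Let $\sigma$ be admissible. The event $\{s<\sigma\}$ belongs to $\mathcal F_s$, so $\mathbb EM_\sigma=\sum_{s<H}\mathbb E[\mathbf 1\{s<\sigma\}(M_{s+1}-M_s)]=0$. The same holds for $\tau$, and thus

$$F(\sigma)-F(\tau)=\mathbb E\big[(B_\tau-M_\tau)-(B_\sigma-M_\sigma)\big]\le\mathbb EZ_q.$$

The supremum over admissible $\sigma$, which includes $\sigma=\tau$, gives the first two inequalities in (2).

**Sharpness.** Take $H=1$, $B_0=q_0=-1$ and $U=-2$. The greedy rule stops at cost $-1$, whereas continuing costs $-2$. Since $M=0$, we obtain $F^*-F(\tau)=\mathcal D(q)=|\delta_0|=1$. □

This instance arises in the source paper's Big Two v2 game, where a denial has cap $-1$. The ordinary payoff is $-2$ if the focal player retains two cards and the next seat goes out immediately.

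## A.2 One-sided bounds

*Proof of Corollary 4.2.* For (i), combine the equality in (4) with the left inequality in (3), and use $x^+-x=x^-$:

$$Z_q\le\sum_{s<H}\delta_s^+-\sum_{s<\tau_q}\delta_s=\sum_{s<\tau_q}\delta_s^-+\sum_{\tau_q\le s<H}\delta_s^+.$$

For (ii), subtract each term of (3) from $U$ and take expectations. Because $\mathbb EM_{\tau_q}=0$, the two inner terms become $F(\tau_q)+\mathcal D(q)$ and $F(\tau_q)$. By (2), $F^*$ lies between them. □
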